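\documentclass[a4paper]{article}
\usepackage{amsfonts, amssymb, amsthm, amsmath}
\usepackage[utf8]{inputenc}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\B}{\overline{B}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}

\title{On the optimal dimension exponents of polynomial models of every degree built deterministically from inexact function values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The error constants of the polynomial models used in derivative-free optimization grow with the dimension $n$. We determine, for every degree, how much of this growth is unavoidable. Let the derivative of order $a$ of $f$ be $\nu$-H\"older with constant $L$ in the Euclidean norm, let $s=a+\nu$ be fixed, and let function values have errors of at most $\eta$. Among deterministic rules that sample polynomially many points of $\R^n$, the least worst-case error in the derivative of order $j\le a$ is, for large $n$ and up to powers of $\log n$,
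\[
  n^{\alpha_j}L^{j/s}\eta^{1-j/s},\qquad
  \alpha_j=\frac{s-j}{2}\left(\frac1{s-1}+\dots+\frac1{s-j}\right).
\]
It is attained with $O(n^j)$ points. For $\nu=1$ the exponent $\alpha_a$ is half of the $a$-th harmonic number, whereas sample sets with a bounded poisedness constant cannot have an exponent below $a/2$. With similar logarithmic losses, we also obtain the optimal constants for sampling inside a trust region, the optimal errors of randomized sampling, and the smallest scale at which deterministic algorithms with polynomial budgets can find approximate local minimizers.
\end{abstract}

\noindent
\textbf{Keywords}: Polynomial models, Derivative-free trust-region algorithms, Inexact function values, Error bounds, Lower bounds

\section{Introduction}\label{sec:introduction}

A model-based derivative-free algorithm evaluates $f:\R^n\to\R$ on a finite set $\Y\subset\B(y^0,\delta)$ and replaces $f$ by a polynomial $\m$ of degree at most $a$. Its analysis rests on inequalities of the form
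\begin{equation}\label{eq:fully}
  \norm{D^if(x)-D^i\m(x)}\le\kappa_i\,\delta^{s-i},\qquad x\in\B(y^0,\delta),\quad i=0,\dots,a,
\end{equation}
where $s$ is the order of smoothness of $f$. The cases $(a,s)=(1,2)$ and $(2,3)$ are the fully linear and fully quadratic models of~\cite{CSV}. The constants $\kappa_i$ depend on $n$, and they pass this dependence on to the complexity bounds.

Schwertner and Sobral~\cite{SS}, extending~\cite{VKPS}, made the dependence explicit for linear and quadratic models when $s=2$. Their models may interpolate inexact values $\tilde f(y)$ such that
\begin{equation}\label{eq:relaxed}
  |\tilde f(y)-f(y)|\le\eta=\kappa\delta^s .
\end{equation}
Further bounds can be found in~\cite{CS} for linear interpolation, in~\cite{CHR} for underdetermined quadratic models and in~\cite{BCS} for quadratic interpolation of inexact values. These are upper bounds for particular constructions. They do not say which powers of $n$ would survive a better proof, a better sample set or a better way of fitting the data.

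For $n=1$, the best error in the $j$-th derivative is classically of order $L^{j/s}\eta^{1-j/s}$, where $L$ is the smoothness constant~\cite{Ste}. For the gradient, forward and central differences attain $\sqrt n$ times this quantity when $s=2$ and $s=3$, respectively~\cite{BCCS}. Estimating the $j$-th derivative entry by entry gives the factor $n^{j/2}$. Lower bounds in high dimension have been studied for convex minimization by randomized algorithms~\cite{SV,RL,PPTG}, including highly smooth objectives~\cite{Log}. They hide a random direction from the algorithm. We use that idea too, but by itself it gives the smaller exponents of Section~\ref{sec:random}.

We find the exponent of $n$ for all orders of smoothness and of differentiation. In the following summary $s>1$ is fixed, $n$ is large, the number of evaluations is polynomial in $n$, and optimality is meant up to powers of $\log n$.
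\begin{itemize}
  \item For deterministic sampling in $\R^n$, the optimal factor for the $j$-th derivative, $1\le j<s$, is $n^{\alpha_j}$ with $\alpha_j=\frac12\sum_{i=1}^j\frac{s-j}{s-i}$. For deterministic sampling in $\B(y^0,\delta)$, the optimal constants in~\eqref{eq:fully} are given by formula~\eqref{eq:K} (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
  \item Sample sets with a bounded poisedness constant are not optimal for any $j\ge2$ (Proposition~\ref{prop:poised}). For $j=a$ and $s=a+1$ their exponent is at least $a/2$, while the optimal one is $\frac12\ln a+O(1)$.
  \item Randomized sampling in $\R^n$, against a function and errors fixed in advance, replaces every denominator $s-i$ in $\alpha_j$ by $s$ (Proposition~\ref{prop:random}).
  \item The same harmonic sums determine the smallest scale at which deterministic algorithms can find approximate local minimizers, when the initial optimality gap is in the range specified in Section~\ref{sec:algorithms}.
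\end{itemize}

Section~\ref{sec:multiscale} builds the models, by a short argument. Section~\ref{sec:arbitrary} contains the main result, which is the matching lower bound. Section~\ref{sec:algorithms} applies both bounds to optimization, and Section~\ref{sec:conclusions} tabulates the exponents and lists open questions.

In all that follows $n\ge2$, $s>1$ is real, $a=\lceil s\rceil-1$ and $\nu=s-a\in(0,1]$. The letters $c$ and $C$ denote positive constants that depend only on $s$ and may change between occurrences. We write $\norm{\cdot}$ for the Euclidean norm and for the norm it induces on multilinear forms, $\B(x,\delta)$ for the closed ball, $T^k_xf$ for the Taylor polynomial of degree $k$ at $x$, $\partial_u^jf=D^jf[u,\dots,u]$, and
\[
  [f]_s=\sup_{x\ne x'}\frac{\norm{D^af(x)-D^af(x')}}{\norm{x-x'}^{\nu}} .
\]

\section{Multiscale models}\label{sec:multiscale}

We call a pair $(f,\tilde f)$ \emph{admissible} if it satisfies the next two assumptions, in which $L>0$ and $\eta>0$ are known.

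\begin{assumption}\label{as:smooth}
$f\in C^a(\R^n)$ and $[f]_s\le L$.
\end{assumption}

\begin{assumption}\label{as:noise}
An evaluation at $x$ returns $\tilde f(x)$, where $\tilde f$ is a Borel function and $|\tilde f-f|\le\eta$ on $\R^n$.
\end{assumption}

By Taylor's theorem, Assumption~\ref{as:smooth} gives
\begin{equation}\label{eq:taylor}
  \norm{D^k(f-T^a_xf)(x+v)}\le L\norm{v}^{s-k},\qquad k=0,\dots,a .
\end{equation}

Sample points must lie in $\B(y^0,\delta)$, where $\delta=\infty$ is allowed. Define radii $r_0<\dots<r_a$ by
\begin{equation}\label{eq:radii}
  r_k=n^{\sigma_k}\Big(\frac\eta L\Big)^{1/s},\qquad \sigma_k=\frac12\sum_{i=1}^k\frac1{s-i},
\end{equation}
and put $\alpha_k=(s-k)\sigma_k$. Define steps $h_1\le\dots\le h_a$ and error levels $E_0,\dots,E_a$ by
\begin{equation}\label{eq:E}
  h_k=\min\{\delta,r_{k-1}\},\qquad E_0=\eta,\qquad E_k=\frac{\sqrt n\,E_{k-1}}{h_k}.
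\end{equation}
We have $Lr_0^s=\eta$ and $r_k^{s-k}=\sqrt n\,r_{k-1}^{s-k}$. By induction, $E_k\ge Lr_k^{s-k}$, with equality if $k=0$ or $r_{k-1}\le\delta$. In particular,
\begin{equation}\label{eq:balance}
  Lh_k^{s-k+1}\le E_{k-1},\qquad\text{with equality if } r_{k-1}\le\delta ,
\end{equation}
and
\begin{equation}\label{eq:Efree}
  E_j=Lr_j^{s-j}=n^{\alpha_j}L^{j/s}\eta^{1-j/s}\qquad\text{if }\delta=\infty .
\end{equation}
For $\delta<\infty$, the monotonicity of the radii gives $E_j=\max_{0\le k\le j}(\sqrt n/\delta)^{j-k}Lr_k^{s-k}$. In that case we write $\eta=\kappa\delta^s$, as in~\eqref{eq:relaxed}, and define
\begin{equation}\label{eq:K}
  K=L+E_a\delta^{a-s}=L+\max_{0\le k\le a}n^{\alpha_k+(a-k)/2}\,L^{k/s}\kappa^{1-k/s}.
\end{equation}

The model is obtained by differencing $a$ times, with step $h_k$ at level $k$. Let $t_l=l/a^2$, and let $b_0,\dots,b_a$ be the weights for which $\sum_{l=0}^ab_lg(t_l)=g'(0)$ for all univariate polynomials $g$ of degree at most $a$. Starting from $Z_0=\tilde f$, define $k$-linear forms
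\[
  Z_k(x)[v_1,\dots,v_k]=\sum_{i=1}^n\frac{e_i^Tv_k}{h_k}\sum_{l=0}^ab_l\,Z_{k-1}(x+t_lh_ke_i)[v_1,\dots,v_{k-1}],
\]
where $e_1,\dots,e_n$ is the canonical basis, and set
\begin{equation}\label{eq:model}
  \m(y^0+v)=\sum_{k=0}^a\frac1{k!}Z_k(y^0)[v,\dots,v].
\end{equation}
Each level is analyzed by the usual column-by-column estimate for a finite-difference Jacobian~\cite{DS}.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. The model~\eqref{eq:model} uses at most $(an+1)^a$ points, all in $\B(y^0,\delta)$, and $D^j\m(y^0)$ depends on at most $(an+1)^j$ of them. It satisfies
\begin{equation}\label{eq:upper1}
  \norm{D^jf(y^0)-D^j\m(y^0)}\le CE_j,\qquad j=0,\dots,a .
\end{equation}
If $\delta<\infty$, then~\eqref{eq:fully} holds with $\kappa_0=\dots=\kappa_a=CK$.
\end{theorem}
\begin{proof}
Since $t_0=0$, the form $Z_k(x)$ needs $Z_{k-1}$ at $x$ and at $an$ other points, all within distance $h_k/a$ of $x$. This proves the claims about the sample points.

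We show by induction that $\norm{Z_k(x)-D^kf(x)}\le CE_k$ for all $x$. The case $k=0$ is Assumption~\ref{as:noise}. Let $k\ge1$. By~\eqref{eq:taylor}, the map $t\mapsto D^{k-1}f(x+te_i)$ is within $L|t|^{s-k+1}$ of its Taylor polynomial of degree $a-k+1$, which the weights $b_l$ differentiate exactly. Hence
\[
  \norm{\big(Z_k(x)-D^kf(x)\big)[\,\cdot,\dots,\cdot,e_i]}\le \frac{C(E_{k-1}+Lh_k^{s-k+1})}{h_k}\le\frac{CE_{k-1}}{h_k},
\]
by~\eqref{eq:balance}. A unit vector has $1$-norm at most $\sqrt n$, so the induction is complete by~\eqref{eq:E}. As $D^j\m(y^0)$ is the symmetrization of $Z_j(y^0)$, we obtain~\eqref{eq:upper1}.

For $x\in\B(y^0,\delta)$, inequalities~\eqref{eq:taylor} and~\eqref{eq:upper1} give
\[
  \norm{D^i(f-\m)(x)}\le L\delta^{s-i}+C\sum_{k=i}^aE_k\delta^{k-i}\le CK\delta^{s-i},
\]
because $E_k\delta^k$ increases with $k$.
\end{proof}

\begin{remark}
The order $n^j$ of the number of points cannot be reduced. On any set of fewer than $\binom{n+j-1}{j}$ points, some nonzero homogeneous polynomial of degree $j$ in $x-y^0$ vanishes. All its multiples satisfy Assumption~\ref{as:smooth}, so the worst-case error in $D^jf(y^0)$ is infinite.
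\end{remark}

\section{Arbitrary models}\label{sec:arbitrary}

The construction above loses a factor $\sqrt n$ at each level. We now show that, for any sample set of moderate size, a single function forces all of these losses together.

A \emph{deterministic rule with $N$ points} evaluates $\tilde f$ at $y^0$ and at no more than $N-1$ further points of $\B(y^0,\delta)$, each of which may depend on the values already seen. Its output is an arbitrary function of these values. Interpolation, regression, minimum Frobenius norm and support vector regression models are all of this kind. For $N\ge2$, put
\[
  \ell=a+\ln N,\qquad \theta=2\sqrt{\ell/n},\qquad \Gamma=C_0\,\ell^{(a+2)^2/2},
\]
where $C_0\ge4$ depends only on $s$ and is fixed in the proof of Theorem~\ref{thm:hidden}.

\begin{assumption}\label{as:size}
$\Gamma\le\sqrt n$.
\end{assumption}

If $N$ is bounded by a polynomial in $n$, then Assumption~\ref{as:size} holds for all large $n$. It implies that $n^{-1/2}\le\theta\le1$.

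Let $\Y$ be a set of at most $N$ points that contains $y^0$. We first choose a direction that is almost orthogonal to all its chords.

\begin{lemma}\label{lem:direction}
There is a unit vector $u$ such that $|u^T(y-z)|\le\theta\norm{y-z}$ for all $y,z\in\Y$.
\end{lemma}
\begin{proof}
For $u$ uniform on the unit sphere and any fixed $v$, the standard bound for spherical caps~\cite[Lemma~2.2]{Ball} gives
\begin{equation}\label{eq:cap}
  \mathbb P\big(|u^Tv|>\theta\norm v\big)\le2e^{-n\theta^2/2}=2e^{-2\ell}\le N^{-2}.
\end{equation}
There are fewer than $N^2$ pairs of distinct points.
\end{proof}

With this $u$, define a second norm on $\R^n$,
\[
  \norm v_u=\max\{\norm v,\ |u^Tv|/\theta\},
\]
and use the same symbol for the norm it induces on multilinear forms. If $\theta\le1$, then for $y,z\in\Y$, $v\in\R^n$ and every $i$-linear form $Q$,
\begin{equation}\label{eq:norms}
  \norm{y-z}_u=\norm{y-z},\qquad \norm v\le\norm v_u\le\frac{\norm v}\theta,\qquad \norm Q_u\le\norm Q\le\frac{\norm Q_u}{\theta^{i}}.
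\end{equation}
The next definition is Whitney's compatibility condition~\cite{Whi}, measured in the new norm.

\begin{defn}\label{def:flat}
Let $F\in C^\infty(\R^n)$ and $B\ge0$. For $k\ge1$, we say that $F$ is \emph{$(k,B)$-flat} if
\[
  \norm{D^i(F-T_y^{k-1}F)(z)}_u\le B\norm{y-z}^{k-i}\qquad\text{for all }y,z\in\Y,\ 0\le i<k .
\]
We say that $F$ is \emph{$(0,B)$-flat} if $|F|\le B$ on $\Y$.
\end{defn}

We will start from a multiple of $(u^T(x-y^0))^j$, whose $j$-th derivative is smaller by the factor $\theta^j$ in the new norm than in the Euclidean one. Smooth corrections then lower the order of flatness one unit at a time, until the function itself is small on $\Y$. The correction at order $k$ is glued from polynomials of degree $k-1$. For this reason, measuring it in the Euclidean norm costs only $\theta^{1-k}$, however many derivatives are taken.

The gluing uses the inverse distance weights of Shepard~\cite{She}, which were combined with Taylor polynomials in~\cite{Far}. We take a large exponent, a device familiar from Lipschitz extension~\cite{JLS}, so that the estimates involve $\ln N$ and not $n$. Given $h>0$, let
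\[
  \rho_y(x)=\big(h^2+\norm{x-y}^2\big)^{1/2},\qquad \rho=\min_{y\in\Y}\rho_y,\qquad
  \varphi_y=\frac{\rho_y^{-\ell}}{\sum_{z\in\Y}\rho_z^{-\ell}}.
\]

\begin{lemma}\label{lem:weights}
The functions $\varphi_y$ are positive, of class $C^\infty$, and sum to one. At every point of $\R^n$,
\[
  \norm{D^i\varphi_y}\le C(\ell/\rho)^i\varphi_y\quad(0\le i\le a+1),\qquad
  \sum_{y\in\Y}\varphi_y\rho_y^i\le(e\rho)^i\quad(0\le i\le a).
\]
\end{lemma}
\begin{proof}
The function $q=\rho_y^2$ satisfies $\norm{Dq}\le2\rho_y$, $\norm{D^2q}=2$ and $D^3q=0$. For $w_y=q^{-\ell/2}$, the chain rule therefore gives $\norm{D^iw_y}\le C(\ell/\rho_y)^iw_y\le C(\ell/\rho)^iw_y$. Summing over $y$, the function $W=\sum_yw_y$ satisfies $\norm{D^iW}\le C(\ell/\rho)^iW$. The chain rule then gives $\norm{D^i(1/W)}\le C(\ell/\rho)^i/W$, and the first bound follows from the Leibniz rule.

Next, $\sum_y\varphi_y\rho_y^\ell=|\Y|/W\le N\rho^\ell\le(e\rho)^\ell$. Since $i\le\ell$, the second bound follows from Jensen's inequality.
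\end{proof}

\begin{lemma}\label{lem:step}
Let $\theta\le1$, $1\le k\le a$ and $h>0$, and let $F$ be $(k,B)$-flat. Then $G=\sum_{y\in\Y}\varphi_y\,T_y^{k-1}F$ has the following properties.
\begin{enumerate}[(i)]
  \item $\norm{D^mG(x)}\le C\ell^m\theta^{1-k}Bh^{k-m}$ for all $x\in\R^n$ and $k\le m\le a+1$.
  \item $\norm{D^m(F-G)(y)}_u\le C\ell^mBh^{k-m}$ for all $y\in\Y$ and $0\le m<k$.
  \item $F-G$ is $(k-1,\,C\ell^kBh)$-flat.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $P_y=T_y^{k-1}F$. For $y,z\in\Y$ and $i<k$ we have $D^i(P_z-P_y)(z)=D^i(F-P_y)(z)$. Expanding the polynomial $P_y-P_z$ about $z$ and using flatness, we get for every $x$
\begin{equation}\label{eq:polys}
  \norm{D^i(P_y-P_z)(x)}_u\le B\sum_{l=i}^{k-1}\norm{y-z}^{k-l}\norm{x-z}_u^{l-i},\qquad 0\le i<k .
\end{equation}
The derivatives of order $i\ge k$ vanish. Also, for every $z\in\Y$,
\begin{equation}\label{eq:glue}
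  G-P_z=\sum_{y\in\Y}\varphi_y\,(P_y-P_z)\qquad\text{on }\R^n .
\end{equation}
We will differentiate~\eqref{eq:glue} at points $x$ with $\norm{x-z}\le\rho(x)$. At such points $\norm{y-z}\le2\rho_y(x)$ for all $y\in\Y$.

(i) Fix $x$ and let $z$ be a point of $\Y$ nearest to it. Then $\norm{x-z}\le\rho$ and $\norm{x-z}_u\le\rho/\theta$. By~\eqref{eq:norms} and~\eqref{eq:polys},
\[
  \norm{D^i(P_y-P_z)(x)}\le\theta^{-i}\cdot CB\,\theta^{-(k-1-i)}\rho_y^{k-i}=CB\,\theta^{1-k}\rho_y^{k-i},\qquad i<k .
\]
For $m\ge k$ we have $D^mP_z=0$. The Leibniz rule in~\eqref{eq:glue} and Lemma~\ref{lem:weights} give
\[
  \norm{D^mG(x)}\le CB\theta^{1-k}\sum_{i=0}^{k-1}\Big(\frac\ell\rho\Big)^{m-i}\sum_{y\in\Y}\varphi_y\rho_y^{k-i}\le C\ell^m\theta^{1-k}B\rho^{k-m}.
\]
Since $\rho\ge h$, this proves (i).

(ii) Now let $z\in\Y$ and $\norm{x-z}_u\le h$, so that $\norm{x-z}\le h\le\rho(x)\le\sqrt2h$. In this case~\eqref{eq:polys} gives $\norm{D^i(P_y-P_z)(x)}_u\le CB\rho_y^{k-i}$, without any power of $\theta$. Since $\norm{D^i\varphi_y}_u\le\norm{D^i\varphi_y}$, the same computation yields
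\begin{equation}\label{eq:near}
  \norm{D^m(G-P_z)(x)}_u\le C\ell^mBh^{k-m}\qquad\text{if }\norm{x-z}_u\le h,\ 0\le m\le k .
\end{equation}
Taking $x=z$ proves (ii).

(iii) For $k=1$ this is (ii). Let $k\ge2$, $R=F-G$, $y,z\in\Y$, $d=\norm{y-z}=\norm{y-z}_u$ and $0\le i\le k-2$. If $d\ge h$, then (ii) gives
\[
  \norm{D^i(R-T_y^{k-2}R)(z)}_u\le\norm{D^iR(z)}_u+\sum_{l=i}^{k-2}\norm{D^lR(y)}_ud^{\,l-i}\le C\ell^kBh\,d^{\,k-1-i}.
\]
If $d<h$, write
\[
  R-T_y^{k-2}R=(F-T_y^{k-1}F)-(G-T_y^{k-1}G)+(T_y^{k-1}R-T_y^{k-2}R),
\]
and bound the $i$-th derivative of each term at $z$ in $\norm\cdot_u$. The first is at most $Bd^{\,k-i}$, by flatness. By~\eqref{eq:near}, $\norm{D^kG}_u\le C\ell^kB$ on the segment $[y,z]$, so Taylor's theorem bounds the second by $C\ell^kBd^{\,k-i}$. The third is at most $\norm{D^{k-1}R(y)}_ud^{\,k-1-i}\le C\ell^kBh\,d^{\,k-1-i}$, by (ii). As $d<h$, the sum is at most $C\ell^kBh\,d^{\,k-1-i}$.
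\end{proof}

We will pass from integer derivatives to $[\,\cdot\,]_s$ by the implication
\begin{equation}\label{eq:holder}
  \norm{D^mG}\le Ah^{s-m}\text{ on }\R^n\text{ for }m=a,a+1\quad\Longrightarrow\quad[G]_s\le2A .
\end{equation}
It holds because, over a distance $d$, the form $D^aG$ changes by at most $Ah^\nu\min\{2,d/h\}\le2Ad^\nu$.

The next two theorems are the main results of the paper.

\begin{theorem}\label{thm:hidden}
Let Assumption~\ref{as:size} hold, let $1\le j\le a$, and let $\Y\subset\B(y^0,\delta)$ contain $y^0$ and have at most $N$ points. There are a unit vector $u$ and a function $f\in C^\infty(\R^n)$ such that
\[
  [f]_s\le L,\qquad |f|\le\eta\ \text{ on }\Y,\qquad \partial_u^jf\ge E_j/\Gamma\ \text{ on }\R^n .
\]
Moreover, $\norm{D^mf(y^0)}\le E_m$ for $0\le m\le j$.
\end{theorem}
\begin{proof}
Assume that $y^0=0$ and take $u$ from Lemma~\ref{lem:direction}. Let $p$ be the number of indices $k\in\{1,\dots,j\}$ with $r_{k-1}\le\delta$. Thus~\eqref{eq:balance} is an equality for $k\le p$, and $h_k=\delta$ for $p<k\le j$. If $\delta=\infty$, then $p=j$ and we read $\delta^{j-p}$ as $1$. Define
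\[
  F_p(x)=E_j\,(u^Tx)^j/j!\,.
\]
We have $|u^Tv|\le\theta\norm v_u$ for all $v$, and $|u^Tx|\le\theta\delta$ on the convex hull of $\Y$. On that convex hull, by~\eqref{eq:E},
\[
  \norm{D^pF_p}_u\le E_j\theta^j\delta^{j-p}=(4\ell)^{j/2}\,n^{-p/2}E_p=:B_p .
\]
Hence $F_p$ is $(p,B_p)$-flat, by Taylor's theorem if $p\ge1$ and directly if $p=0$.

For $k=p,p-1,\dots,1$, apply Lemma~\ref{lem:step} to $F_k$ with $h=h_k$. Call the resulting function $G_k$, and put $F_{k-1}=F_k-G_k$. Then $F_{k-1}$ is $(k-1,B_{k-1})$-flat with $B_{k-1}=C\ell^kB_kh_k$. Since $n^{-k/2}E_kh_k=n^{-(k-1)/2}E_{k-1}$, we obtain
\begin{equation}\label{eq:Bk}
  B_k\le C\ell^{\,a/2+a(a+1)/2}\,n^{-k/2}E_k,\qquad 0\le k\le p .
\end{equation}
For $1\le k\le p$, the inequality $\theta\ge n^{-1/2}$ and the equality in~\eqref{eq:balance} give
\begin{equation}\label{eq:match}
  \theta^{1-k}n^{-k/2}E_k\le E_k/\sqrt n=E_{k-1}/h_k=Lh_k^{s-k}.
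\end{equation}
Note that $a/2+a(a+1)/2+(a+1)\le(a+2)^2/2$. Consequently there is $C_1\ge1$, depending only on $s$, such that $M=C_1\ell^{(a+2)^2/2}$ satisfies
\begin{align}
  |F_0|&\le M\eta&&\text{on }\Y,\label{eq:a}\\
  \norm{D^mG_k}&\le MLh_k^{s-m}&&\text{on }\R^n,\quad 1\le k\le p,\ k\le m\le a+1,\label{eq:b}\\
  \norm{D^mF_m(0)}&\le MLh_{m+1}^{s-m}&&\text{for }0\le m<p.\label{eq:c}
\end{align}
Here~\eqref{eq:a} is~\eqref{eq:Bk} with $k=0$. Inequality~\eqref{eq:b} follows from Lemma~\ref{lem:step}(i), \eqref{eq:Bk} and~\eqref{eq:match}. Inequality~\eqref{eq:c} follows in the same way from Lemma~\ref{lem:step}(ii) with $k=m+1$, together with~\eqref{eq:norms}.

Fix $C_0=4aC_1$, so that $\Gamma=4aM$, and set
\[
  f=\frac{F_0}{2aM}=\frac1{2aM}\Big(F_p-\sum_{k=1}^pG_k\Big).
\]
By~\eqref{eq:a}, $|f|\le\eta$ on $\Y$. The polynomial $F_p$ has degree at most $a$, so $[F_p]_s=0$, while $[G_k]_s\le2ML$ by~\eqref{eq:b} and~\eqref{eq:holder}. Thus $[f]_s\le L$.

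For $k\le p$, inequality~\eqref{eq:balance} gives $Lh_k^{s-j}\le Lh_j^{s-j}\le E_j/\sqrt n$. By~\eqref{eq:b} and Assumption~\ref{as:size},
\[
  \norm{D^jF_0-D^jF_p}\le aME_j/\sqrt n\le E_j/4\qquad\text{on }\R^n .
\]
Since $\partial_u^jF_p=\norm{D^jF_p}=E_j$, it follows that $\partial_u^jf\ge E_j/\Gamma$ and $\norm{D^jf}\le E_j$ everywhere.

Finally, let $m<j$. If $m<p$, write $F_0=F_m-\sum_{k=1}^mG_k$ and use~\eqref{eq:b} and~\eqref{eq:c}. If $m\ge p$, use $D^mF_p(0)=0$ and~\eqref{eq:b}. In both cases $\norm{D^mF_0(0)}\le aMLh_{m+1}^{s-m}\le aME_m$, by~\eqref{eq:balance}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:size} hold, and consider a deterministic rule with $N$ points.
\begin{enumerate}[(i)]
  \item If the rule outputs a $j$-linear form $Z$, where $1\le j\le a$, then $\norm{Z-D^jf(y^0)}\ge E_j/\Gamma$ for some admissible pair.
  \item If $\delta<\infty$ and the rule outputs a polynomial $\m$ of degree at most $a$, then for each $i=0,\dots,a$ some admissible pair satisfies
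  \[
    \max_{x\in\B(y^0,\delta)}\norm{D^if(x)-D^i\m(x)}\ge\frac{cK}{\Gamma}\,\delta^{s-i}.
  \]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Y$ be the set sampled by the rule when all returned values are zero, and let $f$ be given by Theorem~\ref{thm:hidden}. For either sign, let $\tilde f$ equal $0$ on $\Y$ and $\pm f$ elsewhere. Both pairs $(\pm f,\tilde f)$ are admissible, and the rule returns the same output for them. By the triangle inequality, the error for one of them is at least $\norm{D^jf(y^0)}\ge E_j/\Gamma$. This proves (i).

For (ii), take $j=a$. The same argument bounds the error from below by the maximum of $\norm{D^if}$ over the ball. The function $t\mapsto\partial_u^if(y^0+tu)$ has $(a-i)$-th derivative at least $E_a/\Gamma$. Its forward difference of order $a-i$ at $0$ with step $\delta/a$ is therefore at least $(E_a/\Gamma)(\delta/a)^{a-i}$. Hence that maximum is at least $cE_a\delta^{a-i}/\Gamma$.

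It remains to account for the term $L$ in $K=L+E_a\delta^{a-s}$. The function $cL\max\{e_1^T(x-y^0),0\}^s$ satisfies Assumption~\ref{as:smooth}. On $[-1,1]$, the function $\max\{t,0\}^{s-i}$ is at a positive uniform distance from the polynomials of degree at most $a$. By scaling, every $\m$ has error at least $cL\delta^{s-i}$ in this example. The worse of the two examples gives (ii).
\end{proof}

\begin{remark}
For $s=2$, part (i) applies to the gradient of a model of any degree, and so to all the models in~\cite{SS}. Under Assumption~\ref{as:size}, none of them can have $\kappa_1$ below $\sqrt n\max\{\kappa,\sqrt{\kappa L}\}/\Gamma$.
\end{remark}

In the rest of the paper $\chi(x)=\psi(\norm x^2)$, where $\psi:\R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Then $\norm{D^m\chi}\le C$ for $m\le a+1$, in every dimension.

\subsection{Well-poised sample sets}

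The usual theory asks that $\Y$ be $\Lambda$-poised in $\B(y^0,\delta)$ with a moderate $\Lambda$~\cite{CSV}. We use only the following consequence: for each $y\in\Y$, some polynomial of degree at most $a$ equals $1$ at $y$, vanishes on the rest of $\Y$, and is bounded by $\Lambda$ in absolute value on the ball. This covers determined interpolation and, if $a\ge2$, poisedness in the minimum Frobenius norm sense.

\begin{proposition}\label{prop:poised}
Let $\delta<\infty$ and $1\le j\le a$, and let $\Y\subset\B(y^0,\delta)$ be a $\Lambda$-poised set of $N\ge2$ points that contains $y^0$. Every estimate of $D^jf(y^0)$ computed from the values on $\Y$ has, for some admissible pair, an error of at least
\[
  c\,\Lambda^{-j}(n/\ell)^{j/2}L^{j/s}\eta^{1-j/s}.
\]
\end{proposition}
\begin{proof}
Let $y^0=0$. By Kellogg's inequality~\cite{Kel}, a polynomial of degree at most $a$ that is bounded by $\Lambda$ on $\B(0,\delta)$ has gradient norm at most $a^2\Lambda/\delta$ there. Hence the points of $\Y$ are at mutual distances of at least $d=\delta/(a^2\Lambda)$.

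With $u$ from Lemma~\ref{lem:direction}, the polynomial $P(x)=(u^Tx/(\theta\delta))^j$ satisfies $|P|\le1$ on $\Y$. Consider the two functions
\[
  \eta P\qquad\text{and}\qquad cLd^s\Big(P-\sum_{y\in\Y}P(y)\,\chi\big(5(\,\cdot-y)/d\big)\Big).
\]
The terms of the sum have disjoint supports, and all vanish near $0$. By~\eqref{eq:holder}, both functions satisfy Assumption~\ref{as:smooth} if $c$ is small, and both are bounded by $\eta$ on $\Y$. For one of them, the $j$-th derivative at $0$ has norm at least
\[
  c(\theta\delta)^{-j}\max\{\eta,Ld^s\}\ge c(\theta\delta)^{-j}\eta^{1-j/s}L^{j/s}d^{\,j}.
\]
The choice of sign made in the proof of Theorem~\ref{thm:lower} finishes the argument.
\end{proof}

For $j\ge2$ we have $\alpha_j<j/2$. Thus no choice of radius lets a set with bounded $\Lambda$ and polynomial size attain the error~\eqref{eq:Efree} for large $n$.

\subsection{Random sample sets}\label{sec:random}

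The function in Theorem~\ref{thm:hidden} depends on the sample set. For comparison, consider \emph{randomized rules}, that is, deterministic rules drawn at random after $(f,\tilde f)$ has been fixed. Here standard tools suffice: Gaussian smoothing~\cite{NS} for the upper bound, and a hidden direction~\cite{RL,Log} for the lower bound.

\begin{proposition}\label{prop:random}
Let $\delta=\infty$, $1\le j\le a$ and $R_j=n^{j(s-j)/(2s)}L^{j/s}\eta^{1-j/s}$. Some randomized rule with $n^C$ points estimates $D^jf(y^0)$ with expected error at most $CR_j$ for every admissible pair. Every randomized rule with $N\ge2$ points has expected error at least $c\,\ell^{-j/2}R_j$ for some admissible pair.
\end{proposition}
\begin{proof}
Let $y^0=0$ and $h=(n^{j/2}\eta/L)^{1/s}$, so that $R_j=Lh^{s-j}=\eta(\sqrt n/h)^j$. Compute the model~\eqref{eq:model}, and put $w=f-\m$ and $\tilde w=\tilde f-\m$. It suffices to estimate $D^jw(0)$. We have $[w]_s\le L$, and $|\tilde w(x)|\le CL(r_a+\norm x)^s$ by~\eqref{eq:taylor}, \eqref{eq:Efree} and~\eqref{eq:upper1}.

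Let $\xi$ be a standard Gaussian vector with density $\phi$, and let $\mathcal H=(-1)^jD^j\phi(\xi)/\phi(\xi)$. Choose $\beta_1,\dots,\beta_{a+1}$ with $\sum_l\beta_lg(l)=g(0)$ for all polynomials $g$ of degree at most $a$, and define
\[
  X=\sum_{l=1}^{a+1}\beta_l\Big(\frac{\sqrt n}{lh}\Big)^j\,\tilde w\Big(\frac{lh\xi}{\sqrt n}\Big)\,\mathcal H .
\]
With $w$ in place of $\tilde w$, integration by parts shows that the mean of $X$ would be $\mathbb E\sum_l\beta_lD^jw(lh\xi/\sqrt n)$. By~\eqref{eq:taylor}, this is within $CLh^{s-j}$ of $D^jw(0)$. For a unit vector $v$, the variable $\mathcal H[v,\dots,v]$ is the $j$-th Hermite polynomial of $v^T\xi$ and has second moment $j!$. By polarization, the evaluation errors therefore change the mean by at most $C\eta(\sqrt n/h)^j$. Thus $\norm{\mathbb EX-D^jw(0)}\le CR_j$. Since $r_a\le n^{\sigma_a}h$, the bound on $\tilde w$ shows that the sum of the second moments of the entries of $X$ is at most $n^CR_j^2$. The average of $n^C$ independent copies of $X$ has the required accuracy.

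For the lower bound, let $h=(\eta/(L\theta^j))^{1/s}$. Draw $u$ uniformly from the sphere and a sign uniformly, and let $f(x)=\pm cLh^{s-j}(u^Tx)^j\chi(x/h)$. For small $c$, we have $[f]_s\le L$ by~\eqref{eq:holder}, and $|f|\le\eta$ on $S=\{x:|u^Tx|\le\theta\norm x\}$. Let $\tilde f$ be $0$ on $S$ and $f$ elsewhere. Fix the randomness of the rule, and let $\Y$ be the set it samples when all values are zero. By~\eqref{eq:cap}, $\Y\subset S$ with probability at least $1/2$, and then the output does not depend on the sign. The average error is thus at least $\frac12\norm{D^jf(0)}\ge c\,\ell^{-j/2}R_j$. Averaging over the rule, some $u$ and some sign give this expected error.
\end{proof}

\section{Trust-region algorithms}\label{sec:algorithms}

An optimization algorithm need not build a model at all, but it is subject to the same exponents. In the spirit of the high-order criticality measures of~\cite{CGT}, we say that $x$ is \emph{$r$-critical} if
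\[
  f(x)-f(x')\le4Lr^s\qquad\text{for all }x'\in\B(x,r).
\]
By~\eqref{eq:taylor}, for $s=2$ this implies $\norm{\nabla f(x)}\le5Lr$ and is implied by $\norm{\nabla f(x)}\le3Lr$. For $s=3$ it implies $\lambda_{\min}(\nabla^2f(x))\ge-10Lr$. Only evaluations are counted below. The cost of minimizing a polynomial over a ball, which can be high for $a\ge3$, is ignored.

\begin{theorem}\label{thm:algorithms}
Let $x^0\in\R^n$ and $\Delta\ge Lr_a^s$, with $r_a$ as in~\eqref{eq:radii}. Consider the admissible pairs with $f(x^0)-\inf f\le\Delta$, and allow evaluations anywhere in $\R^n$.
\begin{enumerate}[(i)]
  \item If $r\ge Cr_a$, a deterministic trust-region algorithm with fixed radius $r$ returns an $r$-critical point after at most $(an+1)^a(1+\Delta/(Lr^s))$ evaluations.
  \item Let Assumption~\ref{as:size} hold and let $0<r\le c\,\Gamma^{-1/\nu}r_a$. Every deterministic algorithm that stops after fewer than $N$ evaluations returns, for some such pair, a point that is not $r$-critical.
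\end{enumerate}
\end{theorem}
\begin{proof}
We use~\eqref{eq:E} with $\delta=\infty$, so that $E_k\le Lr_a^{s-k}$ for all $k$ and $E_a=Lr_a^\nu$.

(i) Build the model~\eqref{eq:model} at the current point $x$. For $\norm v\le r$, the decreases $\m(x)-\m(x+v)$ and $f(x)-f(x+v)$ differ by at most
\[
  Lr^s+C\sum_{k=1}^aLr_a^{s-k}r^k\le\tfrac32Lr^s,
\]
provided that $r/r_a$ exceeds a suitable constant. Let $x+v$ minimize $\m$ over $\B(x,r)$. If the model decrease is at most $\frac52Lr^s$, stop, since $x$ is then $r$-critical. Otherwise move to $x+v$, which lowers $f$ by at least $Lr^s$. There are at most $\Delta/(Lr^s)$ moves.

(ii) Run the algorithm with all values equal to zero. Let $y^0$ be its output, and let $\Y$ consist of $y^0$ and the evaluated points. Take $f$ from Theorem~\ref{thm:hidden} with $j=a$, and put
\[
  g(x)=c_1f(x)\,\chi\big((x-y^0)/r_a\big).
\]
The bounds at $y^0$ in that theorem and~\eqref{eq:taylor} give $\norm{D^mf}\le CLr_a^{s-m}$ on $\B(y^0,3r_a)$ for $m\le a$. Hence, on that ball, $D^mf$ is $\nu$-H\"older with constant $CLr_a^{a-m}$. The derivative of order $a-m$ of the cutoff is bounded by $Cr_a^{m-a}$ and is $\nu$-H\"older with constant $Cr_a^{m-s}$. Since $g$ vanishes outside $\B(y^0,2r_a)$, the Leibniz rule gives $[g]_s\le Cc_1L$ and $|g|\le Cc_1Lr_a^s$ on $\R^n$.

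Choose $c_1\le1$, depending only on $s$, so that $[g]_s\le L$ and $|g|\le Lr_a^s/2$. As $|g|\le\eta$ on $\Y$, both $g$ and $-g$ belong to the class and are consistent with the zero values. With those values, the algorithm returns $y^0$ for both.

On $\B(y^0,r_a)$ we have $\partial_u^ag\ge c_1Lr_a^\nu/\Gamma$. For $r\le r_a$, consider the forward difference of order $a$ and step $r/a$ of $t\mapsto g(y^0+tu)-g(y^0)$. It shows that
\[
  \max_{0\le t\le r}\abs{g(y^0+tu)-g(y^0)}\ge\frac{c_1Lr_a^\nu}{\Gamma}\Big(\frac r{2a}\Big)^a .
\]
This exceeds $4Lr^s$ when $r\le c\,\Gamma^{-1/\nu}r_a$ and $c$ is small. Thus $y^0$ is not $r$-critical for one of $\pm g$.
\end{proof}

Suppose that $\Delta/(Lr_a^s)$ lies between $1$ and a polynomial in $n$. Then the smallest $r$ that can be guaranteed deterministically with polynomially many evaluations is $r_a$, up to powers of $\log n$. For $s=a+1$, the relation $r=r_a$ reads
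\[
  \eta=Lr^{a+1}\,n^{-(a+1)H_a/2},\qquad H_a=1+\frac12+\dots+\frac1a .
\]

\section{Conclusions}\label{sec:conclusions}

For every fixed smoothness and polynomially many inexact evaluations, we have determined the powers of $n$ that must appear in the error constants of deterministic polynomial models. They are governed by harmonic sums, and they are attained by sample sets with one scale for each order of differentiation. Table~\ref{tab:bounds} lists the first cases.

Three questions remain. The power of $\ln N$ in $\Gamma$ was not optimized, and we do not know the exact dependence on $N$, particularly when Assumption~\ref{as:size} fails. For $a\ge2$, the model~\eqref{eq:model} uses a constant factor more points than determined interpolation and need not interpolate its data. It is open whether exact interpolation on some badly poised set attains the same exponents. Finally, our proofs are for the Euclidean norm, and we do not know the exponents for other norms.

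\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
\textbf{Degree} & $\alpha_1$ & $\alpha_2$ & $\alpha_3$ & $\alpha_4$ & $s\sigma_a$\\ \midrule
$a=1$ & $1/2$ & & & & $1$\\
$a=2$ & $1/2$ & $3/4$ & & & $9/4$\\
$a=3$ & $1/2$ & $5/6$ & $11/12$ & & $11/3$\\
$a=4$ & $1/2$ & $7/8$ & $13/12$ & $25/24$ & $125/24$\\ \bottomrule
\end{tabular}

\bigskip

\begin{tabular}{ll}
\toprule
\textbf{Degree} & \textbf{Order of $K$}\\ \midrule
$a=1$ & $L+n^{1/2}\big(\kappa+L^{1/2}\kappa^{1/2}\big)$\\
$a=2$ & $L+n\big(\kappa+L^{1/3}\kappa^{2/3}\big)+n^{3/4}L^{2/3}\kappa^{1/3}$\\
$a=3$ & $L+n^{3/2}\big(\kappa+L^{1/4}\kappa^{3/4}\big)+n^{4/3}L^{1/2}\kappa^{1/2}+n^{11/12}L^{3/4}\kappa^{1/4}$\\ \bottomrule
\end{tabular}
\caption{Exponents and constants when $D^af$ is $L$-Lipschitz ($s=a+1$). They are optimal, up to powers of $\log n$, among deterministic rules with polynomially many points. With unrestricted sampling, the error in $D^jf(y^0)$ is $n^{\alpha_j}L^{j/s}\eta^{1-j/s}$, and Theorem~\ref{thm:algorithms} requires $\eta$ of order $Lr^sn^{-s\sigma_a}$. With sampling in $\B(y^0,\delta)$ and $\eta=\kappa\delta^s$, the constants in~\eqref{eq:fully} have order $K$.}
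\label{tab:bounds}
\end{table}

\end{document}
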